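\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ISB}{ISB}
\DeclareMathOperator{\IVar}{IV}
\DeclareMathOperator{\OF}{OF}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary derivation of the exact mean integrated squared error of kernel distribution function estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Oryshchenko's theorem on the exact mean integrated squared error (MISE) of a kernel distribution function estimator, for normal mixture data and Gaussian-based kernels of any order. Every term of the MISE is obtained by differentiating the expected positive part of a normal variable. The kernel constant in the integrated variance is shown to equal $\pi^{-1}\E[\Gamma(N-1/2)/\Gamma(N)]$, where $2r$ is the order of the kernel and $N$ is the number of tosses a fair coin needs to show $r$ heads or $r$ tails. The incomplete beta formula for this constant is then a telescoping sum, and its expansion for large $r$ follows from the first two moments of $N$.

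\medskip
\noindent\textbf{Key Words and Phrases:} coin tossing, energy distance, finite sample, Gaussian-based kernel, normal mixture.

\medskip
\noindent\textbf{MSC 2020 subject classifications:} 62G05, 60C05
\end{abstract}

\section{Introduction}
Suppose that $X_1,\ldots,X_n$ are drawn independently from a distribution function $F$ with density $f$. Given an even integrable function $k$ with integral one, and a bandwidth $h>0$, the kernel estimator of $F$ is
\begin{equation}\label{estimator}
\widehat F(x;h)=\frac1n\sum_{i=1}^nK\bigl((x-X_i)/h\bigr),\qquad K(x)=\int_{-\infty}^xk(u)\dd u.
\end{equation}
Its mean integrated squared error (MISE) is the sum of the integrated squared bias, $\ISB=\int\{\E\widehat F(x;h)-F(x)\}^2\dd x$, and the integrated variance, $\IVar=\int\Var\widehat F(x;h)\dd x$. The variance saved by smoothing is governed by the constant $\psi(k)=2\int xK(x)k(x)\dd x$.

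For density estimation, \citet{mw} computed the MISE exactly when $f$ is a normal mixture and $k$ is one of the Gaussian-based kernels $g_{2r}$ of \citet{ws}. The counterpart for distribution functions is due to \citet[Theorem 2]{ory}. It consists of formulae for ISB and IV, two finite sums for $\psi(g_{2r})$, and a two-term expansion of $\psi(g_{2r})$ as $r\to\infty$. In the original proof, ISB and IV are written as triple integrals and reduced by a rotation of coordinates to Gaussian convolution identities of \citet{ampw}. The second sum for $\psi(g_{2r})$ is obtained by summing a series of beta functions. The expansion uses the Euler--Maclaurin formula, a normal approximation to binomial tails, integration by parts and a nonlinear substitution.

This note proves the whole theorem from two observations. The first is that ISB, IV and $\psi(k)$ can all be read off from one bilinear form, whose value at two probability densities is the expected positive part of a difference of independent variables. The second is that $\psi(g_{2r})$ is an average over the length of a coin-tossing game. No change of coordinates is then needed, and the only approximations are Stirling's formula and a first order Taylor expansion of $x^{-1/2}$.

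For probability densities the first observation is the familiar identity behind the energy distance \citep{bf,sr}. It gives closed forms for normal mixtures in \citet{grimit} and \citet{zhang}. The latter uses the same four-term expansion as \eqref{pointwise} below, and its formula contains the ISB for $r=1$. Fourier expressions for ISB and IV are given by \citet{abdous} and by \citet{cmt}, who also work with $\int K(1-K)$ for signed kernels and evaluate the MISE for a normal distribution and $r=1$. These results do not supply the sums or the expansion for $\psi(g_{2r})$.

The second observation appears to be new. It was suggested by the binomial tails that \citet{ory} finds on summing along diagonals. The game itself is a version of Banach's matchbox problem, and the telescoping used below to find its mean length is classical \citep[Sections VI.8 and IX.3]{feller}. Higher moments are given by \citet{jmz}. The two moments needed here are derived in full.

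Section \ref{sec:main} states the results and Section \ref{sec:concl} concludes. Appendix \ref{app:proofs} contains the complete proof. Appendix \ref{app:general}, on which that proof does not depend, recovers the general formulae of \citet[Theorem 1]{ory}.

\section{Main results}\label{sec:main}
Integrals without limits are over the real line, $x_+=\max(x,0)$, and $\ast$ denotes convolution. The $p$th derivative of a function $a$ is $a^{(p)}$, and negative $p$ indicates repeated integration from $-\infty$. If $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$, then
\begin{equation}\label{pospart}
\phi^{(-2)}(x)=\phi(x)+x\Phi(x)=\E(x+Z)_+.
\end{equation}
The normal density with mean $\mu$ and variance $\sigma^2$ is written $\phi(\cdot;\mu,\sigma^2)$.

\subsection{Normal mixtures and Gaussian-based kernels}
The densities and kernels of interest are
\begin{equation}\label{classes}
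f(x)=\sum_{j=1}^mw_j\phi(x;\mu_j,\sigma_j^2),\qquad
g_{2r}(x)=\sum_{s=0}^{r-1}c_s\phi^{(2s)}(x),\qquad c_s=\frac{(-1)^s}{2^ss!},
\end{equation}
where the $\mu_j$ are real, the $\sigma_j$ and $w_j$ are positive, $\sum_jw_j=1$, and $r$ is a positive integer. The odd factorial is $\OF(2p)=1\cdot3\cdots(2p-1)$ for $p\ge1$, with $\OF(0)=1$ and $\OF(-2)=-1$. With these conventions, for every integer $p\ge0$,
\begin{equation}\label{oddfact}
\phi^{(2p-2)}(0)=\frac{(-1)^{p-1}\OF(2p-2)}{\sqrt{2\pi}},\qquad
\Gamma(p-1/2)=\frac{\sqrt\pi\,\OF(2p-2)}{2^{p-1}}.
\end{equation}

\subsection{Exact MISE}
Put $k_h(x)=k(x/h)/h$ and $\eta=k_h\ast f$. For integrable functions $a$ and $b$ with finite first absolute moments, not necessarily positive, define the bilinear form
\[
Q(a,b)=\iint(v-u)_+\,a(u)b(v)\dd u\dd v.
\]
The first result is not restricted to the classes \eqref{classes}.

\begin{theorem}\label{thm:Q}
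If $f$ and $k$ have finite first absolute moments, then $\psi(k)=Q(k,k)$ and the estimator \eqref{estimator} has
\[
\ISB=-Q(\eta,\eta)+Q(\eta,f)+Q(f,\eta)-Q(f,f),\qquad
\IVar=-\frac hn\psi(k)+\frac1nQ(\eta,\eta).
\]
\end{theorem}

The second is the theorem of \citet{ory}. As usual, $I_z(\alpha,\beta)$ is the regularised incomplete beta function and an empty sum is zero.

\begin{theorem}\label{thm:main}
Let $f$ and $k=g_{2r}$ be given by \eqref{classes}, and let $h>0$. Put $\sigma_{ij,q}=(\sigma_i^2+\sigma_j^2+qh^2)^{1/2}$ and
\[
V(h;p,q)=h^{2p}\sum_{i,j=1}^mw_iw_j\,\sigma_{ij,q}^{1-2p}\,\phi^{(2p-2)}\!\left(\frac{\mu_j-\mu_i}{\sigma_{ij,q}}\right).
\]
Then
\begin{align}
\ISB&=-\sum_{s,t=0}^{r-1}c_sc_tV(h;s+t,2)+2\sum_{s=0}^{r-1}c_sV(h;s,1)-V(h;0,0),\label{isb}\\
\IVar&=-\frac hn\psi(g_{2r})+\frac1n\sum_{s,t=0}^{r-1}c_sc_tV(h;s+t,2),\label{iv}
\end{align}
where
\begin{align}
\psi(g_{2r})&=-\frac1{\sqrt\pi}\sum_{s,t=0}^{r-1}\frac{\OF(2s+2t-2)}{4^{s+t}s!\,t!}\label{psi1}\\
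&=\frac{\Gamma(2r-3/2)}{\pi\Gamma(2r-1)}+\sum_{s=0}^{r-2}\frac{\Gamma(r+s-1/2)}{\pi\Gamma(r+s+1)}I_{1/2}(r,s+1).\label{psi2}
\end{align}
Moreover, as $r\to\infty$,
\begin{equation}\label{psi3}
\psi(g_{2r})=\frac1{\pi\sqrt{2r-2}}+\frac{\sqrt2}{\pi^{3/2}(4r-3)}+O(r^{-3/2}).
\end{equation}
\end{theorem}

Formulae \eqref{isb}--\eqref{psi1} come from a single evaluation of $Q$. For the other two, toss a fair coin until one of its sides has appeared $r$ times, and let $N$ be the number of tosses, so that $r\le N\le2r-1$. The proof in Appendix \ref{app:proofs} shows that
\begin{equation}\label{coin}
\pi\psi(g_{2r})=\E\gamma_N,\qquad\text{where}\quad\gamma_p=\frac{\Gamma(p-1/2)}{\Gamma(p)}.
\end{equation}
For example, when $r=2$ the game lasts two or three tosses with equal probability, and $\psi(g_4)=(\gamma_2+\gamma_3)/(2\pi)=7/(16\sqrt\pi)$.

\section{Concluding remarks}\label{sec:concl}
Representation \eqref{coin} accounts for the form of the results on $\psi(g_{2r})$. The sums \eqref{psi1} and \eqref{psi2} compute the same expectation from the upper and the lower tail of $N$. The first term of \eqref{psi3} arises because the game lasts about $2r$ tosses, and the second because it ends, on average, about $2\sqrt{r/\pi}$ tosses earlier than that.

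It also gives bounds for every order. Since $\gamma_p$ is positive and strictly decreasing for $p\ge1$, one has $0<\gamma_{2r-1}\le\pi\psi(g_{2r})\le\gamma_r$. Since raising $r$ lengthens the game on every sequence of tosses, $\psi(g_{2r})$ is strictly decreasing in $r$.

\section*{Appendices}
\appendix

\section{Proofs}\label{app:proofs}
\noindent\textbf{Proof of Theorem \ref{thm:Q}.}
The length of $\{x:u\le x<v\}$ is $(v-u)_+$. Hence, if $a$ and $b$ have integral one, Fubini's theorem gives
\begin{equation}\label{fubini}
Q(a,b)=\int a^{(-1)}(x)\{1-b^{(-1)}(x)\}\dd x.
\end{equation}
In particular, integrating by parts, $Q(k,k)=\int K(1-K)\dd x=\int x(2K-1)k\dd x=\psi(k)$. Now put $Y=K((x-X_1)/h)$ and $M=\E Y=\eta^{(-1)}(x)$. At the point $x$ the estimator has bias $M-F$ and variance $n^{-1}\Var Y$, and
\begin{equation}\label{pointwise}
\begin{aligned}
(M-F)^2&=-M(1-M)+M(1-F)+F(1-M)-F(1-F),\\
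\Var Y&=M(1-M)-\E[Y(1-Y)].
\end{aligned}
\end{equation}
Integrate over $x$, using \eqref{fubini} and the fact that $\int Y(1-Y)\dd x=h\psi(k)$ for every value of $X_1$. All the integrals converge absolutely under the moment conditions.\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
\emph{Formulae \eqref{isb}--\eqref{psi1}.} For integers $s,t\ge0$ and $\rho=(\sigma^2+\tau^2)^{1/2}$,
\begin{equation}\label{gauss}
Q\bigl(\phi^{(2s)}(\cdot;\mu,\sigma^2),\,\phi^{(2t)}(\cdot;\nu,\tau^2)\bigr)
=\rho^{1-2s-2t}\,\phi^{(2s+2t-2)}\!\left(\frac{\nu-\mu}{\rho}\right).
\end{equation}
Indeed, for $s=t=0$ both sides equal $\E(\nu-\mu+\rho Z)_+$, by \eqref{pospart}. The general case follows on differentiating $2s$ times in $\mu$ and $2t$ times in $\nu$, which the Gaussian tails permit under the integral sign. Since variances add under convolution,
\[
\eta=\sum_{j=1}^m\sum_{s=0}^{r-1}w_jc_sh^{2s}\phi^{(2s)}(\cdot;\mu_j,\sigma_j^2+h^2).
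\]
So \eqref{gauss} and bilinearity give, with $s$ and $t$ running from $0$ to $r-1$,
\begin{align*}
Q(f,f)&=V(h;0,0),& Q(\eta,f)=Q(f,\eta)&=\sum_sc_sV(h;s,1),\\
Q(\eta,\eta)&=\sum_{s,t}c_sc_tV(h;s+t,2),& Q(k,k)&=\sum_{s,t}c_sc_t2^{1/2-s-t}\phi^{(2s+2t-2)}(0).
\end{align*}
By Theorem \ref{thm:Q} and \eqref{oddfact}, these prove \eqref{isb}, \eqref{iv} and \eqref{psi1}.

\medskip
\emph{Formulae \eqref{coin} and \eqref{psi2}.} Set $\gamma_0=0$. By $\Gamma(z+1)=z\Gamma(z)$ and \eqref{oddfact},
\[
\gamma_{p+1}-\gamma_p=-\frac{\Gamma(p-1/2)}{2\,p!}=-\frac{\sqrt\pi\,\OF(2p-2)}{2^p\,p!},\qquad p\ge0.
\]
The event $N>p$ says that the first $p$ tosses show $s<r$ heads and $t<r$ tails. Each such pair with $s+t=p$ has probability $2^{-p}p!/(s!\,t!)$. Telescoping upwards from $\gamma_0$ therefore gives
\[
\E\gamma_N=\sum_{p\ge0}(\gamma_{p+1}-\gamma_p)\Pr(N>p)
=-\sqrt\pi\sum_{s,t=0}^{r-1}\frac{\OF(2s+2t-2)}{4^{s+t}s!\,t!}=\pi\psi(g_{2r}),
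\]
which is \eqref{coin}. For $r\le p\le2r-2$, at most one side can appear $r$ times in $p$ tosses. Thus $\Pr(N\le p)$ is twice the probability of at least $r$ heads, and this binomial tail is $I_{1/2}(r,p-r+1)$. Telescoping downwards from $\gamma_{2r-1}$ gives
\[
\E\gamma_N=\gamma_{2r-1}-\sum_{p=r}^{2r-2}(\gamma_{p+1}-\gamma_p)\Pr(N\le p)
=\gamma_{2r-1}+\sum_{p=r}^{2r-2}\frac{\Gamma(p-1/2)}{p!}I_{1/2}(r,p-r+1),
\]
which is \eqref{psi2} with $p=r+s$.

\medskip
\emph{Formula \eqref{psi3}.} Let $D=2r-N$ and $\lambda_p=p\Pr(N=p)$, so that $\lambda_{r-1}=0$. For $r\le p\le2r-1$ one has $\Pr(N=p)=2^{1-p}\binom{p-1}{r-1}$, whence $\lambda_{p-1}=2(p-r)\Pr(N=p)$ and
\[
(2r-p)\Pr(N=p)=\lambda_p-\lambda_{p-1}.
\]
Summing this over $p$, first as it stands and then multiplied by $2r-p$, yields
\[
\E D=\lambda_{2r-1}=\frac{2r}{4^r}\binom{2r}{r},\qquad
\E D^2=\sum_{p=r}^{2r-1}\lambda_p=\E N<2r.
\]
By Stirling's formula, $\E D=2\sqrt{r/\pi}+O(r^{-1/2})$ and $\gamma_p=p^{-1/2}+O(p^{-3/2})$. As $N\ge r$, Taylor's theorem for $x^{-1/2}$ at $2r$ gives
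\[
\gamma_N=(2r)^{-1/2}+\tfrac12(2r)^{-3/2}D+O\bigl(r^{-5/2}D^2+r^{-3/2}\bigr),
\]
with an absolute implied constant. Taking expectations,
\[
\pi\psi(g_{2r})=\frac1{\sqrt{2r}}+\frac{\sqrt2}{4r\sqrt\pi}+O(r^{-3/2}).
\]
Replacing $2r$ by $2r-2$ and $4r$ by $4r-3$ changes the right-hand side by $O(r^{-3/2})$, and \eqref{psi3} follows.\hfill$\blacksquare$

\section{Alternative expressions for general kernels and distributions}\label{app:general}
\citet[Theorem 1]{ory} expresses ISB and IV through the cross-correlation $(a\star b)(x)=\int a(t)b(t+x)\dd t$, without a moment condition on $f$. That form is derived here for completeness. The variance formula presupposes that $\psi(k)$ exists, which is taken to mean that its defining integral converges absolutely. The value $a^{(-2)}(0)$ is understood as $\lim_{L\to\infty}\int_{-L}^0a^{(-1)}(x)\dd x$.

\begin{theorem}\label{thm:general}
Suppose that $f$ and $k$ are square integrable and that $t^2k(t)\to0$ as $t\to\infty$. Then $\xi=\eta\star\eta-2\,\eta\star f+f\star f$ is even, has integral zero, and $\ISB=-\xi^{(-2)}(0)$. Whenever $\psi(k)$ exists,
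\[
\IVar=-\frac hn\psi(k)+\frac1n(\eta\star\eta)^{(-2)}(0),
\]
both sides being infinite if $\E|X_1|=\infty$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm:general}.}
Let $b=\eta-f\in L^1\cap L^2$. Since $k$ is even, $\eta\star f=f\star\eta$. So $\xi=b\star b$, which is even and has integral $(\int b)^2=0$. Let $H$ be the indicator of $[0,\infty)$. The function $K-H$ is bounded and $o(1/|x|)$ at infinity, so the bias $B=b^{(-1)}=(k_h^{(-1)}-H)\ast f$ lies in $L^2$. Then $C=B\star B$ satisfies $C'=B\star b$ and $C''=-\xi$. Both $C$ and $C'$ vanish at infinity, being cross-correlations of $L^2$ functions. Hence $\ISB=C(0)=-\xi^{(-2)}(0)$.

If $\psi(k)$ exists, then $\int|xk(x)|\dd x<\infty$, because $k$ is even and $K(x)\to1$ as $x\to\infty$. When $\E|X_1|<\infty$, the variance formula is that of Theorem \ref{thm:Q}, since
\[
Q(\eta,\eta)=\int(-x)_+(\eta\star\eta)(x)\dd x=(\eta\star\eta)^{(-2)}(0).
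\]
When $\E|X_1|=\infty$, the functions $B$ and
\[
(\eta\star\eta-f\star f)^{(-1)}=\{(k_h\ast k_h)^{(-1)}-H\}\ast(f\star f)
\]
are still bounded and integrable. By \eqref{pointwise}, the two sides of the variance formula therefore differ by finite amounts from $n^{-1}\int F(1-F)\dd x$ and $n^{-1}(f\star f)^{(-2)}(0)$, respectively. By Tonelli's theorem both of these equal $n^{-1}\E(X'-X_1)_+=\infty$, where $X'$ is an independent copy of $X_1$.\hfill$\blacksquare$

\end{document}
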